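# SUFFICIENTLY STRONG IP FORMULATIONS OF FULL-DIMENSIONAL BINARY SETS CAN BE SOLVED IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\frac1\lambda$-relaxation of $X\subseteq\{0,1\}^n$ is a formulation that agrees with $\operatorname{conv}(X)$ on all points whose coordinates are multiples of $\frac1\lambda$. We ask how large $\lambda$ must be for this property alone to make the binary program tractable. For full-dimensional $X$ and $\lambda\ge100n^3$, we show that every linear objective can be maximized over $X$ exactly and in polynomial time, even if the relaxation is only given by a separation oracle. Unless $\mathrm{NP}=\mathrm{RP}$, the condition $\lambda\ge n^{1/10}$ does not suffice, even for full-dimensional sets and explicit systems with small coefficients.

## 1. Introduction

Strong integer programming formulations are sought because they are expected to be easier to solve. Hojny [9] measures the strength of a formulation of $X\subseteq\{0,1\}^n$ by refining the lattice: a $\frac1\lambda$-relaxation has to cut off every point of $\frac1\lambda\mathbb Z^n$ outside $\operatorname{conv}(X)$. He shows that this can force exponentially large coefficients already for $\lambda=2$. The present article considers what is gained in return.

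For $\lambda=1$ we have arbitrary binary programs, while optimizing over $\operatorname{conv}(X)$ itself is linear programming. No finite $\lambda$ guarantees that a formulation equals the convex hull, or that branching on variables ends quickly. This leads to two questions. (Q1) Is there a polynomial in $n$ such that, for all larger $\lambda$, every $\frac1\lambda$-relaxation can be solved in polynomial time? (Q2) How strong can the formulation of a hard problem be?

We treat both questions for full-dimensional sets, that is, for $\dim\operatorname{conv}(X)=n$. The answer to (Q1) is yes: $\lambda\ge100n^3$ suffices. Nothing is assumed about the objective, or about the number and coefficients of the facets of $\operatorname{conv}(X)$. For (Q2), we show that the problem remains hard for $\lambda\ge n^{1/10}$ unless $\mathrm{NP}=\mathrm{RP}$. Under this assumption, tractability therefore begins at $\lambda=n^{\Theta(1)}$. We do not determine the exponent.

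To our knowledge, the complexity of solving $\frac1\lambda$-relaxations has not been studied. The closest work concerns polytopes of Chvátal rank one, which include the $\frac1\lambda$-relaxations of full-dimensional sets for $\lambda\ge n$. Boyd and Pulleyblank [2] observed that integer feasibility over such polytopes is in $\mathrm{NP}\cap\mathrm{coNP}$. Cornuéjols, Lee, and Li [4] gave polynomial algorithms for special classes, and Del Pia [6] recently showed that binary programming over polytopes of rank one is as hard as lattice problems. Our algorithm covers every full-dimensional instance in which the relaxation violates the primitive integral facet inequalities by at most $1/(64n^2(n+2))$.

Approximate information is turned into exact solutions in other settings as well. The general theory of [8] does so from exponentially small errors. Tardos [14], and later Dadush, Natura, and Végh [5], use approximate solutions to find a constraint that is tight at the optimum, and then reduce the dimension. We follow this plan, but in their setting the constraints are known. Here the facet has to be found, and it need not occur in the formulation.

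Section 2 answers (Q1), and Section 3 treats (Q2).

## 2. Optimizing over Strong Formulations

We write $P:=\operatorname{conv}(X)$ and $[n]:=\{1,\dots,n\}$.

**Definition 1** ([9])**.** Let $X\subseteq\{0,1\}^n$ and $\lambda\in\mathbb Z_{>0}$. A polytope $Q$ with $P\subseteq Q\subseteq[0,1]^n$ is a *$\frac1\lambda$-relaxation* of $X$ if $Q\cap\frac1\lambda\mathbb Z^n\subseteq P$.

In particular, $Q\cap\mathbb Z^n=X$. We assume that $Q$ is rational. It is given either by a linear system, or by a separation oracle and a bound on the encoding length of each inequality in some description of $Q$. In the second case, $n$ and this bound count as the size of $Q$, and oracle calls count as single steps. We freely use that separation and optimization are polynomially equivalent for such polyhedra, and that their vertices and affine hulls have polynomial size and can be computed [8, Chapter 6].

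**Example 2.** This is a variant of Jeroslow's example [10]. For even $n$ and any $\lambda$, the polytope
$$Q=\{x\in[0,1]^n:2\lambda\,\mathbf 1^\top x\le\lambda n+1\}$$
is a $\frac1\lambda$-relaxation of the binary vectors with at most $n/2$ ones. The integer optimum of $2\lambda\,\mathbf 1^\top x$ is $\lambda n$. The LP value remains $\lambda n+1$ whenever fewer than $n/2$ variables are fixed. Thus, branching on variables with LP bounds needs at least $2^{n/2}$ nodes, however large $\lambda$ is.

**Theorem 3.** *There is a deterministic polynomial time algorithm for the following task. Given $w\in\mathbb Q^n$ and a $\frac1\lambda$-relaxation $Q$ of a full-dimensional set $X\subseteq\{0,1\}^n$ with $\lambda\ge100n^3$, find a point of $X$ that maximizes $w^\top x$.*

The algorithm does not need to know $\lambda$, and it does not verify the assumption on $Q$. It first searches for a good solution by fixing one variable after another. If this fails, all good solutions lie on a common facet of $P$. We find such a facet by collecting points of $X$ on it, restrict the problem to the facet, and repeat.

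### 2.1. Violation of Facet Inequalities

Let $P$ be full-dimensional. Each facet is defined by a unique inequality $a^\top x\le\beta$ in which the entries of $a$ are relatively prime integers. We call $s(x):=\beta-a^\top x$ its *slack function*. It takes non-negative integer values on $X$. By Cramer's rule, $|s|\le(n+1)!$ on $[0,1]^n$.

For the rest of Section 2, we identify $x\in\mathbb R^n$ with $(x,1)\in\mathbb R^{n+1}$, so affine functions become linear forms. The last coordinate of $x\in\mathbb R^{n+1}$ is its *weight* $\omega(x)$.

The next lemma is the only place where we use the refined lattice. Its proof is the standard reduction modulo a parallelepiped from the theory of lattice polytopes, cf. [3].

**Lemma 4.** *Let $Q$ be a $\frac1\lambda$-relaxation of a full-dimensional set, where $\lambda\ge n$. Then $s(q)>-1/(\lambda-n+1)$ for every slack function $s$ and every $q\in Q$.*

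*Proof.* Suppose $\gamma:=-s(q)\ge1/(\lambda-n+1)$. The kernel of $s$ is spanned by $n$ points $v_1,\dots,v_n\in X$. Choose $z_0\in\mathbb Z^{n+1}$ with $s(z_0)=-1$. Then $z_0-q/\gamma=\sum_j\theta_jv_j$ for some $\theta\in\mathbb R^n$. Hence
$$z:=\frac q\gamma+\sum_{j=1}^n(\theta_j-\lfloor\theta_j\rfloor)\,v_j$$
is integral, and $s(z)=-1$. Its weight is an integer smaller than $1/\gamma+n\le\lambda+1$. Therefore $\frac1\lambda\big(z+(\lambda-\omega(z))v_1\big)$ is a point of $Q\cap\frac1\lambda\mathbb Z^{n+1}$ with negative slack, a contradiction. □

**Remark 5.** For $\lambda\ge n$, Lemma 4 shows that every facet inequality of $P$ is a Chvátal–Gomory cut for $Q$. As in [2], an upper bound on the optimum then has a short certificate: it combines at most $n$ facet inequalities, each verified by a linear program over $Q$. So for full-dimensional sets and $\lambda\ge n$, deciding whether the optimum exceeds a given value is not NP-hard under many-one reductions, unless $\mathrm{NP}=\mathrm{coNP}$.

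### 2.2. Centers and Dives

Theorem 3 follows by enumeration for $n\le3$. From now on, let $n\ge4$ and let $Q$ be as in the theorem. Put
$$M:=4n^2,\qquad N:=2(n+2),\qquad\varepsilon:=\frac1{8MN}=\frac1{64n^2(n+2)}.$$
Since $100n^3-n+1\ge1/\varepsilon$, every slack function is at least $-\varepsilon$ on $Q$.

The algorithm works on a non-empty face $F$ of $P$ whose linear span $V\subseteq\mathbb R^{n+1}$ is known. Let
$$d:=\dim F,\qquad X_F:=X\cap V,\qquad Q_F:=Q\cap V,\qquad K:=\operatorname{cone}(Q_F).$$
Then $\dim V=d+1$. Interiors are taken in $V$, and linear forms are forms on $V$.

Let $\mathcal S$ consist of the slack functions of those facets of $P$ that do not contain $F$. The algorithm has no access to $\mathcal S$. Each $s\in\mathcal S$ is at least $1$ on some point of $X_F$, and
$$\operatorname{cone}(X_F)=\{x\in V:s(x)\ge0\text{ for all }s\in\mathcal S\},\tag{1}$$
$$s(x)\ge-\varepsilon\,\omega(x)\qquad\text{for all }s\in\mathcal S,\ x\in K.\tag{2}$$

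We need two subroutines. The first is Lenstra's method for finding a large simplex in a polytope [12].

**Lemma 6.** *Given a non-empty rational polytope $R$ of dimension at most $n+1$, one can find in polynomial time a point $c$ in its relative interior such that $g(p)\le Ng(c)$ for all $p\in R$ and all affine functions $g$ that are non-negative on $R$.*

We call such a point a *center* of $R$.

*Proof.* Start with vertices $p_0,\dots,p_m$ that form an affine basis of $\operatorname{aff}(R)$. If the $j$-th barycentric coordinate of some vertex exceeds $2$, replace $p_j$ by that vertex. This more than doubles the volume of the simplex. As vertices have polynomial size, the process stops after polynomially many steps. Let $c$ be the barycenter of the final simplex. Every $p\in R$ has barycentric coordinates at most $2$, so $g(p)\le2\sum_jg(p_j)=2(m+1)g(c)\le Ng(c)$. □

The second subroutine is a dive in the branching tree. It returns either a solution or a cutting plane.

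**Lemma 7.** *Let $g$ be a rational linear form with $0\le\min_{Q_F}g\le\frac12$. In polynomial time, one can find either a point $v\in X_F$ with $g(v)<1$, or a point $q\in Q_F$ and a linear form $h$ such that*
$$h\ge0\text{ on }X_F,\qquad h(q)\le-\frac1{2n},\qquad h\le g+(n-1)\omega\text{ on }K.\tag{3}$$

*Proof.* Let $Q_0:=Q_F$. For $k\in[n]$, obtain $Q_k$ from $Q_{k-1}$ by fixing $x_k$ to $0$ or to $1$, whichever gives the smaller minimum of $g$. Here $\min\emptyset=\infty$. Put $z_k:=\min\{1,\min_{Q_k}g\}$.

If $z_n<1$, then $Q_n$ consists of the desired point $v$. Otherwise, $z_{k+1}-z_k\ge\frac1{2n}$ for some $k\le n-1$. Let $q$ minimize $g$ over $Q_k$. Let $\delta$ be the linear form that gives, on the unit cube, the $\ell_1$-distance of the first $k$ coordinates from their fixed values. Define
$$h:=g+\delta-z_{k+1}\,\omega.$$
Then $h(q)=z_k-z_{k+1}$, and $h\le g+k\omega$ on $K$. A point $v\in X_F$ either has $\delta(v)\ge1\ge z_{k+1}$, or it lies in $Q_k$ and thus has $g(v)\ge z_{k+1}$. In both cases $h(v)\ge0$. □

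### 2.3. Finding a Facet

Let $L$ be the span of linearly independent points $v_1,\dots,v_k\in X_F$, where $0\le k<d$. Let $\mathcal S_L$ be the set of all $s\in\mathcal S$ that vanish on $L$. To search for points outside $L$, we measure weight modulo $L$. Define
$$D:=\{\psi\in V^*:\psi=0\text{ on }L,\ \psi\le1\text{ on }Q_F\}.$$
By LP duality, for $x\in K$ we have
$$\sigma(x):=\min\{\omega(x'):x'\in K,\ x'-x\in L\}=\max\{\psi(x):\psi\in D\}.\tag{4}$$
Note that $\sigma(x)\le\omega(x)$, and that $\sigma(x)>0$ if $x\notin L$. By (2), $-s/\varepsilon\in D$ for all $s\in\mathcal S_L$. We can separate over $D$ by optimizing over $Q_F$.

**Lemma 8.** *Given a rational point $x\in\operatorname{int}(K)\setminus L$, one can find in polynomial time one of the following:*

(a) *a point $v\in X_F\setminus L$ such that $s(v)=0$ for every $s\in\mathcal S_L$ with $s(x)\le3M\varepsilon\,\sigma(x)$;*

(b) *a point $r\in K$ with $\omega(r)\le M\sigma(x)$ such that $s(x+r)<0$ for some $s\in\mathcal S_L$.*

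*Proof.* Write $\sigma:=\sigma(x)$, and let $x'$ and $\psi^*$ attain the minimum and the maximum in (4). Consider
$$D_x:=\{\psi\in D:\psi(x)\ge\sigma/2\}.$$
For $\psi\in D_x$, the form $\omega-\psi$ is non-negative on $K$ and at most $\omega(x)$ at the interior point $x$. Hence $D_x$ is bounded.

Compute a center $\bar\psi$ of $D_x$ and put $g:=\omega-\bar\psi$. Then $g\ge0$ on $Q_F$ and $g(x')\le\sigma/2$. Since $x'/\sigma\in Q_F$, Lemma 7 applies to $g$.

Suppose first that it returns $v\in X_F$ with $g(v)<1$. Then $\bar\psi(v)>0$, so $v\notin L$. Let $s\in\mathcal S_L$ satisfy $s(x)\le3M\varepsilon\sigma$. With $\theta:=\frac1{8M}$, the form
$$\psi:=(1-\theta)\psi^*-\theta s/\varepsilon$$
lies in $D$ by convexity. Moreover, $\psi(x)\ge(1-\theta-3M\theta)\sigma\ge\sigma/2$, so $\psi\in D_x$. The affine function $\chi\mapsto1-\chi(v)$ is non-negative on $D_x$. Thus, Lemma 6 gives
$$\frac\theta\varepsilon\,s(v)\le1-\psi(v)\le N\big(1-\bar\psi(v)\big)<N.$$
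Consequently $s(v)<8MN\varepsilon=1$. As $s(v)$ is a non-negative integer, it is $0$, which proves (a).

Suppose now that Lemma 7 returns $q$ and $h$. Put
$$r:=M\sigma q,\qquad\gamma:=\varepsilon(M+1)\sigma,\qquad p:=x'+r+\gamma\sum_{j=1}^kv_j.$$
By (3), we have $h(x')<n\sigma$ and $h(r)\le-2n\sigma$. Since $g(v_j)=1$, we also have $h(v_j)\le n$. Further, $\gamma kn\le n\sigma$, because $\varepsilon(M+1)n\le1$. Hence $h(p)<0$, and by (1) some $s\in\mathcal S$ has $s(p)<0$.

By (2), $s(x'+r)\ge-\gamma$. If $s(v_j)\ge1$ held for some $j$, we would get $s(p)\ge0$. So $s\in\mathcal S_L$, and $s(x+r)=s(p)<0$. This proves (b). □

Now fix a rational point $y\in\operatorname{int}(K)$ of weight $1$ and of polynomial size. Let $L$ be a subspace given by a basis from $X_F$. We call a pair $(L,u)$ *admissible* if $u$ is rational and
$$u-y\in K,\qquad\omega(u)\le4M,\qquad s(u)<0\text{ for some }s\in\mathcal S_L.\tag{5}$$
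Such a function $s$ is almost tight at $y$. Indeed, (2) implies
$$s(y)=s(u)-s(u-y)<(4M-1)\varepsilon.\tag{6}$$

The main step is to enlarge $L$ while keeping the bound $4M$ unchanged. The facet that witnesses (5) is allowed to change.

**Proposition 9.** *Given an admissible pair $(L,u)$ with $\dim L<d$, one can find in polynomial time an admissible pair $(L',u')$ with $\dim L'=\dim L+1$. The size of $u'$ is bounded by a polynomial in the sizes of $Q$ and $y$, independently of $u$.*

*Proof.* We construct a path on which the outcome of Lemma 8 changes from (b) to (a), and use both outcomes at the point of change.

*The path.* Let $b$ be a center of $Q_F$. For $s\in\mathcal S$, the form $s+\varepsilon\omega$ is non-negative on $Q_F$ and at least $1$ at some point. Hence
$$s(b)\ge\frac1N-\varepsilon=(8M-1)\varepsilon.\tag{7}$$
Put $\zeta:=\varepsilon/(n+1)!$. By (5), $u\notin L$. Since $Q_F$ spans $V$ and $\dim L+1<\dim V$, we can choose $c_1$ and $c_2$, each either $0$ or a vertex of $Q_F$, such that
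$$y_1:=y+\zeta c_1\notin\operatorname{span}(L,u),\qquad y_2:=y+b+\zeta c_2\notin\operatorname{span}(L,y_1).$$
The segments $[u,y_1]$ and $[y_1,y_2]$ avoid $L$ and lie in $y+K\subseteq\operatorname{int}(K)$. So Lemma 8 applies at their rational points.

At $u$, outcome (b) holds with $r=0$. At $y_2$, outcome (b) is impossible. To see this, note that $\omega(y_2)\le3$. For any $r\in K$ with $\omega(r)\le3M$, the point $y_2+r-b\in K$ has weight at most $3M+2$. By (2) and (7), $s(y_2+r)\ge(5M-3)\varepsilon>0$ for all $s\in\mathcal S$.

*Bisection.* Apply Lemma 8 at $y_1$. Then one of the two segments has outcome (b) at its first end and outcome (a) at its second. Bisect this segment, always keeping one end with each outcome. We obtain a point $x^-$ with a vector $r$ as in (b), and a point $x^+$ with a vector $v$ as in (a). We continue until $x^-$ and $x^+$ are so close that, for all $s\in\mathcal S$,
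$$s(x^-)\le2M\varepsilon\,\sigma(x^-)\quad\Longrightarrow\quad s(x^+)\le3M\varepsilon\,\sigma(x^+).\tag{8}$$

A polynomial number of steps, which can be fixed in advance, suffices for this. On $K$, the function $\sigma$ is the maximum of the vertices of $D$, which have polynomial size. So the functions $s-2M\varepsilon\sigma$ have a common Lipschitz constant of polynomial size. Moreover, the minimum of $\sigma$ on the segment is positive and is the value of a linear program, so it also has polynomial size.

Put $L':=\operatorname{span}(L,v)$. By (8) and (a), it remains to find $u'$ and $s\in\mathcal S_L$ such that $u'$ satisfies the first two conditions of (5), $s(u')<0$, and
$$s(x^-)\le2M\varepsilon\,\sigma(x^-).\tag{9}$$

*Case 1: $\omega(x^-+r)\le4M$.* Take $u':=x^-+r\in y+K$, and let $s$ be as in (b). Then $s(u')<0$. By (2), $s(x^-)<-s(r)\le M\varepsilon\,\sigma(x^-)$, so (9) holds.

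*Case 2: $\omega(x^-+r)>4M$.* Take $u':=u$, and let $s$ be as in (5). The point $x^-$ cannot lie on the second segment, since there $\omega(x^-+r)\le3+3M\le4M$. So $x^-=(1-\tau)u+\tau y_1$ with $\tau\in[0,1]$. From $\omega(y_1)\le2$ we get $\omega(x^-)\le4M-2M\tau$. Therefore
$$M\sigma(x^-)\ge\omega(r)>2M\tau.$$
By (6) and the choice of $\zeta$, we have $s(y_1)<4M\varepsilon$. Since $s(u)<0$, it follows that
$$s(x^-)\le4M\varepsilon\tau<2M\varepsilon\,\sigma(x^-),$$
which is (9).

*The size of $u'$.* Frank and Tardos [7] show the following. Given $z\in\mathbb Q^m$ and a positive integer $B$, one can compute in polynomial time a vector $\tilde z\in\mathbb Z^m$ with $\|\tilde z\|_\infty\le2^{4m^3}B^{m(m+2)}$ such that $a^\top z$ and $a^\top\tilde z$ have the same sign for all $a\in\mathbb Z^m$ with $\|a\|_1<B$.

For each fixed $s$, the conditions (5) are linear equations and inequalities in $u$, each of size polynomial in the sizes of $Q$ and $y$. Apply the result to $z=(u',1)$ with a correspondingly large $B$, and divide $\tilde z$ by its last entry, which is positive. The resulting point satisfies the same conditions and has the required size. □

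We can now complete the algorithm.

*Proof of Theorem 3.* We may assume that $w$ is integral. By binary search, it suffices to solve the following problem for an integer $t$: find a point of
$$X^+:=\{v\in X:w^\top v>t\},$$
or decide that $X^+$ is empty. We maintain a face $F\supseteq X^+$ together with its span. Initially $F=P$, and its span is $\mathbb R^{n+1}$ by full-dimensionality.

Compute $\mu:=\max\{w^\top x:x\in Q_F\}$. If $\mu\le t$, then $X^+=\emptyset$. Otherwise, apply Lemma 7 to the affine function
$$g(x):=\frac{\mu-w^\top x}{\mu-t}.$$
If it returns a point $v$ with $g(v)<1$, then $v\in X^+$ and we are done.

So suppose it returns $q$ and $h$. Then $d\ge1$, because $Q_F=X_F$ if $d=0$. The polytope $C:=\{x\in Q_F:g(x)\le1\}$ contains $X^+$. It has dimension $d$, as $\min_{Q_F}g=0$. Let $y$ be a center of $C$, so that $y\in\operatorname{int}(K)$.

By (3), $h(y+Mq)\le n-2n<0$. By (1), the pair $(\{0\},y+Mq)$ is therefore admissible. After $d$ applications of Proposition 9, we have an admissible pair $(L,u)$ with $\dim L=d$. Let $s\in\mathcal S_L$ satisfy $s(u)<0$. Then $L$ is the kernel of $s$ in $V$, so $F\cap L$ is a face of $P$ of dimension $d-1$ with span $L$.

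The form $s+\varepsilon\omega$ is non-negative on $C$. Hence Lemma 6 and (6) give, for every $v\in X^+$,
$$s(v)+\varepsilon\le N\big(s(y)+\varepsilon\big)<4MN\varepsilon=\tfrac12.$$
Thus $s(v)=0$, that is, $X^+\subseteq F\cap L$. We replace $F$ by $F\cap L$ and repeat.

There are at most $n+1$ rounds. Each round passes only a basis of binary vectors to the next, and Proposition 9 bounds the sizes within a round. So the total running time is polynomial. □

### 2.4. Consequences and Limitations

The algorithm uses the strength of $Q$ only through (2), which also implies that the binary points of $Q$ are those of $X$. Together with the equivalence of optimization and separation, this gives the following statement.

**Corollary 10.** *Let $X\subseteq\{0,1\}^n$ be full-dimensional, and let $P\subseteq Q\subseteq[0,1]^n$. Suppose that every slack function of $P$ is at least $-1/(64n^2(n+2))$ on $Q$. Then optimization and separation over $P$ reduce in polynomial time to separation over $Q$.*

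In particular, consider any class of full-dimensional binary sets. It has $\frac1{100n^3}$-relaxations with polynomial size inequalities and polynomial time separation if and only if linear optimization over the class is polynomially solvable. This differs from strength measured by relative error in the objective: the knapsack problem has a fully polynomial approximation scheme but is NP-hard.

**Remark 11.** Dropping full-dimensionality from Theorem 3 would have consequences for subset sum. Fix $x^*\in\{0,1\}^n$, and draw $a$ uniformly from $[(2\lambda+2)^n]^n$. Each other point of $[0,1]^n\cap\frac1\lambda\mathbb Z^n$ satisfies $a^\top x=a^\top x^*$ with probability at most $(2\lambda+2)^{-n}$. So with probability at least $1-2^{-n}$, this equation and the box constraints form a $\frac1\lambda$-relaxation of $\{x^*\}$. For $\lambda=100n^3$, the entries of $a$ have $O(n\log n)$ bits. The method of Lagarias and Odlyzko [11] needs on the order of $n^2$ bits, and we know of no polynomial time algorithm for these instances.

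## 3. Strong Formulations of Hard Problems

We turn to (Q2) and show that, unless $\mathrm{NP}=\mathrm{RP}$, the bound on $\lambda$ in Theorem 3 has to grow like a power of $n$.

**Theorem 12.** *Suppose a polynomial time algorithm maximizes linear functions over every full-dimensional $X\subseteq\{0,1\}^n$ that is given by an explicit $\frac1\lambda$-relaxation with $\lambda\ge n^{1/10}$. Then $\mathrm{NP}=\mathrm{RP}$. This remains true if the objective is binary and the system has integer coefficients of absolute value at most $2\lambda+1$.*

We use the theorem of Valiant and Vazirani [15]: if satisfiability can be decided in polynomial time for CNF formulas with at most one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$. Let $\Phi$ be such a formula, with $m$ variables and $\ell$ clauses. We first encode $\Phi$ by a system without spurious small integer solutions, and then make the solution set full-dimensional.

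### 3.1. A Flow System

The construction distinguishes prefixes of assignments by polynomial fingerprints. Fingerprints and short lists of candidates were used for formulas with a unique solution by Sivakumar [13], and hashed prefixes appear in [1].

Let $\lambda\in\mathbb Z_{>0}$, and let $p$ be a prime with $m^2\lambda^2<p\le2m^2\lambda^2$. We use $p+\ell$ automata that read a word $\xi\in\{0,1\}^m$ from left to right.

- For each $\alpha\in\mathbb F_p$, a *fingerprint automaton* has state $\sum_{j\le i}\xi_j\alpha^{j-1}$ after $i$ letters.
- For each clause, a *clause automaton* records whether the clause is already satisfied.

An automaton $\alpha$ defines a layered network $G_\alpha$. Its nodes in layer $i\in\{0,\dots,m\}$ are the states after $i$ letters. Each node outside the last layer has two outgoing arcs, labeled $0$ and $1$. For distinct automata $\alpha$ and $\beta$, let $G_{\alpha\beta}$ be the network obtained by running both at once. Each of its arcs projects to arcs of $G_\alpha$ and $G_\beta$ with the same label.

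Take a variable for each arc of each network, and one further variable $\pi_0$. Impose the following constraints.

1. All variables are non-negative, and each network carries a flow of value $\pi_0$ from its start node to its last layer.
2. The flow in $G_{\alpha\beta}$ projects to the flows in $G_\alpha$ and $G_\beta$.
3. In the network of a clause automaton, no flow ends in the state "not satisfied".

We write this system as $A\pi\le0$ with $\pi\in\mathbb R^I$. The matrix $A$ has entries in $\{0,\pm1\}$, and $|I|=O(m\ell^2p^4)$. If $\Phi$ has a satisfying assignment $\xi^*$, then sending one unit along the path labeled $\xi^*$ in every network gives a binary solution $\pi^*$.

**Lemma 13.** *Let $\pi$ be an integer solution of $A\pi\le0$ with $\pi_0\le\lambda$. Then either $\pi=0$, or $\Phi$ is satisfiable and $\pi=\pi_0\pi^*$.*

*Proof.* If $\pi_0=0$, all flows vanish. So let $\pi_0\ge1$. Call an arc or path *positive* if each arc involved carries positive flow. Let $W^i_\alpha$ be the set of words of length $i$ that label a positive path from the start node of $G_\alpha$. This set is non-empty. Call $\alpha$ *$i$-good* if distinct words in $W^i_\alpha$ lead to distinct states.

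We claim that if $\alpha$ is $i$-good and $i<m$, then
$$|W_\alpha^{i+1}|\le\lambda\qquad\text{and}\qquad W_\alpha^{i+1}\subseteq W_\beta^{i+1}\text{ for every automaton }\beta.\tag{10}$$
Distinct words in $W_\alpha^{i+1}$ end in distinct arcs, and at most $\pi_0$ arcs between two layers are positive. This gives the first part.

For the second, let $\xi c\in W^{i+1}_\alpha$, where $c$ is the last letter, and let $\beta\ne\alpha$. The last arc of this word is the projection of a positive arc of $G_{\alpha\beta}$. By flow conservation, that arc ends a positive path from the start node, labeled $\xi'c$, say. Projecting this path shows $\xi'c\in W_\alpha^{i+1}\cap W_\beta^{i+1}$. The words $\xi,\xi'\in W^i_\alpha$ lead to the same state of $\alpha$, so $\xi=\xi'$. This proves (10).

By (10), all $i$-good fingerprint automata have the same set $W^{i+1}_\alpha$, and it contains at most $\lambda$ words. Two distinct words in it have equal fingerprints for fewer than $m$ elements of $\mathbb F_p$. Hence all but at most $m\lambda^2$ of the $i$-good fingerprint automata are $(i+1)$-good. All automata are $0$-good and $p>m^2\lambda^2$, so some fingerprint automaton $\alpha$ is $(m-1)$-good.

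By (10) and the third constraint, every word in $W^m_\alpha$ satisfies all clauses. So $\Phi$ is satisfiable and $W^m_\alpha=\{\xi^*\}$. Therefore every positive arc of $G_\alpha$ entering layer $i$ has label $\xi_i^*$. Projections preserve labels, so the same holds in all networks. Thus $\pi=\pi_0\pi^*$. □

### 3.2. A Full-Dimensional Formulation

Let $T:=2\lambda+1$. Introduce variables $z_{ij}$ and $\eta_i$ for $i\in I$ and $j\in[T]$, so that $n=|I|(T+1)$. From now on, $\pi_i$ denotes the linear form
$$\pi_i:=\frac1T\Big(\sum_{j=1}^Tz_{ij}-\eta_i\Big).$$
Let $Q$ consist of all $(z,\eta)\in[0,1]^n$ with
$$z_{ij}\ge\pi_i\quad(i\in I,\ j\in[T]),\qquad A\pi\le\frac1T\mathbf 1,\qquad\pi_0+\sum_{i\in I}\eta_i\le1.\tag{11}$$

Let $u_i$ be the unit vector of $\eta_i$, and let $u_{ij}$ be the sum of $u_i$ and the unit vector of $z_{ij}$. If $\Phi$ is satisfiable, let $x^*$ be the point with $z_{ij}=\pi^*_i$ and $\eta=0$. Define $X$ to consist of $0$, all $u_i$, all $u_{ij}$, and $x^*$ if it exists. The points $u_i$ and $u_{ij}$ form a basis of $\mathbb R^n$, so $X$ is full-dimensional.

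**Proposition 14.** *The polytope $Q$ is a $\frac1\lambda$-relaxation of $X$.*

*Proof.* The vector $\pi$ equals $0$ at the origin and at $u_{ij}$. It equals $-e_i/T$ at $u_i$, and $\pi^*$ at $x^*$. Hence $X\subseteq Q$.

Let $(z,\eta)$ be an integer point of $\lambda Q$, and put $\bar\pi_i:=\lceil\pi_i\rceil$. By integrality, $z_{ij}\ge\bar\pi_i$ and $\bar\pi_0+\sum_i\eta_i\le\lambda$. Since $A\pi\le0$ contains the row $-\pi_0\le0$, we have $\pi_0\ge-\lambda/T>-1$. So $0\le\bar\pi_0\le\lambda$ and $\sum_i\eta_i\le\lambda$. By the definition of $\pi_i$,
$$\eta_i=\sum_{j=1}^T(z_{ij}-\bar\pi_i)+T(\bar\pi_i-\pi_i),\tag{12}$$
and all terms on the right are non-negative. Therefore $\|\bar\pi-\pi\|_1\le\lambda/T$.

It follows that every entry of $A\bar\pi$ is at most $2\lambda/T<1$, and thus $A\bar\pi\le0$. Lemma 13 and (12) now give
$$(z,\eta)=\bar\pi_0\,x^*+\sum_{i,j}(z_{ij}-\bar\pi_i)\,u_{ij}+\sum_iT(\bar\pi_i-\pi_i)\,u_i,$$
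where the first term is omitted if $\Phi$ is unsatisfiable. The coefficients are non-negative and sum to $\bar\pi_0+\sum_i\eta_i\le\lambda$. As $0\in X$, we obtain $(z,\eta)\in\lambda\operatorname{conv}(X)$. □

*Proof of Theorem 12.* There is an absolute integer constant $c$ such that $n\le c\,m^9\ell^2\lambda^9$. Choose $\lambda:=c\,m^9\ell^2$. Then $n\le\lambda^{10}$, and (11) can be written down in polynomial time. After multiplication by $T$, its coefficients are integers of absolute value at most $2\lambda+1$.

The maximum of $\sum_{i,j}z_{ij}$ over $X$ is $1$ if $\Phi$ is unsatisfiable, and at least $T\ge3$ otherwise. By Proposition 14, the assumed algorithm thus decides whether $\Phi$ is satisfiable. The assertion follows from [15]. □

## 4. Conclusions and Outlook

For full-dimensional binary sets, the strength of a formulation has the following effect. The condition $\lambda\ge n^{1/10}$ does not give a polynomial time algorithm unless $\mathrm{NP}=\mathrm{RP}$. From $\lambda=n$ on, optimality has short certificates. From $\lambda=100n^3$ on, an optimal solution can be found in polynomial time.

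The range $n\le\lambda<100n^3$ remains open. In our algorithm, the dive accounts for the factor $M=O(n^2)$ and the use of centers for the factor $N=O(n)$. An algorithm for $\lambda=n$ would probably need a different way to find binary points. It is also open whether Theorem 12 extends to $\lambda=n^{1-\delta}$ for every $\delta>0$. Finally, the dive relies on the variables being binary, and our proof does not cover general integer variables.
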